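\documentclass{llncs}

\usepackage{amsmath}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\op#1{\overline{#1}}

\begin{document}
\title{Confluence and cut elimination: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dowek has shown that a rewrite system on terms is confluent exactly when
the cut rule is redundant in the classical asymmetric sequent calculus
modulo this system, provided some predicate symbol takes an argument. We
give a short, self-contained proof by the method of orthogonality. Each
proposition, on each side of a sequent, is given a set of {\em proxies}.
Replacing the propositions of a provable sequent by proxies always gives
a sequent with a cut free proof, and confluence makes every proposition
a proxy of itself.
\end{abstract}

This note gives a short proof of a theorem of Dowek \cite{Dowek}. A
rewrite system on terms determines a classical sequent calculus, called
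{\em asymmetric deduction modulo}. The theorem says that, as soon as the
language has a predicate symbol with an argument, this calculus can do
without the cut rule if and only if the rewrite system is confluent.
Termination is not assumed.

The difficulty lies in going from confluence to cut elimination in the
presence of connectors and quantifiers. The proof in \cite{Dowek} adapts
Gentzen's argument. It restricts axioms to atoms, extends the cut rule
to multisets of reducts of a proposition, and lowers the size of a cut
by an induction on a pair of proofs, with cases for their two last
rules. Another route to cut elimination in deduction modulo is to build
a counter-model for each sequent that has no cut free proof, as done by
Hermant \cite{Hermant} and, for tableaux, by Bonichon and Hermant
\cite{BH}.

We use one definition instead. It assigns to each proposition, on the
left or on the right of a sequent, a set of sequents called its
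{\em proxies}. After checking two elementary properties of this
definition, we show that
\begin{itemize}
\item if the system is confluent, each proposition is one of its own
proxies, and
\item for any system, a provable sequent acquires a cut free proof when
its propositions are replaced by proxies.
\end{itemize}
The first statement is an induction on a proposition and the second is
an induction on a single proof. We never permute or invert rules,
generalize the cut rule, substitute in a proof or construct an infinite
branch. The eleven logical rules are handled in two cases, and
confluence is used once, on atoms.

The method is not new. Orthogonality comes from Girard's phase semantics
\cite{Girard}. The two statements above are counterparts of the main
lemma and the soundness lemma in Okada's proof of cut elimination
\cite{Okada}, and the second has the form of Tait's reducibility lemma
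\cite{Tait}; see also Avigad \cite{Avigad}. These ideas were brought to
deduction modulo by Dowek and Hermant \cite{DH}, by Hermant for linear
logic \cite{HermantLL} and, closest to this note, by Brunel, Hermant and
Houtmann \cite{BHH}, who combine biorthogonality with pre-Boolean
algebras to obtain a cut elimination criterion for the classical sequent
calculus modulo. These works on deduction modulo also treat rules
rewriting propositions, and proceed through a class of algebras and a
notion of model. Our contribution is to observe that Dowek's theorem
needs neither. Convertibility can be put in the clause for atoms, and
the argument then produces asymmetric cut free proofs directly. No
result of the works cited is used below.

\section{Asymmetric deduction modulo}

We work in a first-order language with $\Rightarrow$, $\wedge$, $\vee$,
$\bot$, $\forall$ and $\exists$. Propositions are taken up to renaming
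of bound variables and substitution avoids capture. An {\em atom} is a
predicate symbol applied to terms. The {\em size} of a proposition is
its number of connectors and quantifiers.

Fix a rewrite system on terms. We write $\ra^{1}$ for one rewriting step
inside a term or a proposition, $\ra^{*}$ for any number of steps and
$\equiv$ for convertibility, the equivalence relation generated by
$\ra^{1}$. These relations are stable under substitution, and a step in
a proposition only modifies an argument of an atom. The system is
{\em confluent} if any two reducts of a term have a common reduct.

In a confluent system, {\em convertible atoms have a common reduct}.
Indeed, confluence makes the relation ``having a common reduct''
transitive on terms, so this relation contains $\equiv$, and two
convertible atoms can be joined one argument at a time.

To state the rules, we use signs and group the connectors in the manner
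of Smullyan \cite{Smullyan}. A {\em signed proposition} is $A^{l}$ or
$A^{r}$, read ``$A$ on the left'' and ``$A$ on the right''. The
{\em opposite} $\op{X}$ of $X$ is obtained by changing its sign.
Rewriting and substitution preserve signs. A sequent
$\Gamma \vdash \Delta$ is then a finite multiset of signed propositions.
We write $S, T$ for the multiset union of two sequents, and identify $X$
with the sequent whose only element is $X$.

The signed propositions in the first column of the following table are
called {\em conjunctive}. The second column lists their
{\em components}, which have smaller size.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
X & \mbox{components of $X$} & \mbox{rule for $X$} &
\mbox{rule for $\op{X}$}\\
\hline
(A \wedge B)^{l} & A^{l},\ B^{l} &
\mbox{$\wedge$-left} & \mbox{$\wedge$-right}\\
(A \vee B)^{r} & A^{r},\ B^{r} &
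\mbox{$\vee$-right} & \mbox{$\vee$-left}\\
(A \Rightarrow B)^{r} & A^{l},\ B^{r} &
\mbox{$\Rightarrow$-right} & \mbox{$\Rightarrow$-left}\\
\bot^{r} & \mbox{none} & \mbox{none} & \mbox{$\bot$-left}\\
(\forall x~A)^{l} & ([t/x]A)^{l} \mbox{ for all terms $t$} &
\mbox{$\forall$-left} & \mbox{$\forall$-right}\\
(\exists x~A)^{r} & ([t/x]A)^{r} \mbox{ for all terms $t$} &
\mbox{$\exists$-right} & \mbox{$\exists$-left}
\end{array}
$$
The rules of asymmetric deduction modulo, that is, those of
\cite[Fig.~1]{Dowek}, now read as follows. In the last two, $X$ is
conjunctive.
\begin{itemize}
\item {\em Axiom.} Infer $S, A^{l}, B^{r}$ if $A$ and $B$ have a common
reduct.
\item {\em Cut.} From $S, C_{1}^{r}$ and $S, C_{2}^{l}$ infer $S$, if
$C_{1} \la^{*} C \ra^{*} C_{2}$ for some $C$.
\item {\em Weakening.} From $S$ infer $S, Z$.
\item {\em Contraction.} From $S, Z_{1}, Z_{2}$ infer $S, Z$, if
$Z_{1} \la^{*} Z \ra^{*} Z_{2}$.
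\item {\em Rule for $X$.} The conclusion is $S, Z$ with $Z \ra^{*} X$.
For a binary connector, the premise is $S, Y_{1}, Y_{2}$, where $Y_{1}$
and $Y_{2}$ are the components of $X$. For a quantifier, it is $S, Y$,
where $Y$ is any one component.
\item {\em Rule for $\op{X}$.} The conclusion is $S, Z$ with
$Z \ra^{*} \op{X}$. For a binary connector or $\bot$, there is one
premise $S, \op{Y}$ for each component $Y$ of $X$. For a quantifier,
with $X = (Qx~A)^{s}$, the premise is $S, \op{A^{s}}$, and $x$ must not
be free in $S$.
\end{itemize}
The cut rule is {\em redundant} if every provable sequent has a cut free
proof. Since $\ra^{*}$ is reflexive, contraction can be used on
identical copies. In particular, a cut free proof of $S, T, T$ gives one
of $S, T$.

\section{Cut elimination in the atomic case}

The {\em atomic fragment} has only atoms as propositions, and only the
first four rules. For this fragment the equivalence, which is the main
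proposition of \cite{Dowek}, takes a few lines.

\begin{proposition}
\label{atomic}
If a rewrite system on terms is confluent, then the cut rule is
redundant in the atomic fragment. The converse holds if some predicate
symbol has positive arity.
\end{proposition}

\begin{proof}
Let $\Gamma \vdash \Delta$ be provable in the fragment. Call an atom
true if it is convertible to a member of $\Gamma$. Convertible atoms
have the same truth value, so the four rules are sound for this
valuation. All members of $\Gamma$ are true, hence so is a member of
$\Delta$. By confluence, $\Gamma \vdash \Delta$ is an axiom.

For the converse, let $P$ have positive arity and abbreviate
$P(t, \ldots, t)$ to $P(t)$. Suppose $u \la^{*} t \ra^{*} v$. A cut with
$C = P(t)$ derives $P(u) \vdash P(v)$ from the axioms
$P(u) \vdash P(u), P(v)$ and $P(u), P(v) \vdash P(v)$. So this sequent
has a cut free proof, which is an axiom followed by weakenings and
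contractions. Read upwards, these rules only erase atoms or replace them
by reducts. The axiom therefore joins a reduct of $P(u)$ with a reduct
of $P(v)$, and $u$ and $v$ have a common reduct.
\qed
\end{proof}

Only the converse is needed for the full calculus.

\section{Proxies}

For a set $E$ of sequents, let
$$E^{\perp} = \{S \mid
\mbox{$S, T$ has a cut free proof for every $T \in E$}\}.$$
This operation reverses inclusions and $E \subseteq E^{\perp\perp}$.
Hence $E^{\perp\perp\perp} = E^{\perp}$.

Call a signed proposition {\em primary} if it is conjunctive or is an
atom on the left. Exactly one of $X$ and $\op{X}$ is primary.

\begin{definition}[Proxy]
The set $|X|$ of {\em proxies} of a signed proposition $X$ is the set of
sequents defined, by induction on the size of $X$, by
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{r@{\ }c@{\ }l@{\qquad}l}
|A^{l}| & = & \{B^{r} \mid B \equiv A\}^{\perp} &
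\mbox{if $A$ is an atom,}\\
|X| & = & \bigcap\, \{\,|Y| \mid \mbox{$Y$ is a component of $X$}\} &
\mbox{if $X$ is conjunctive,}\\
|\op{X}| & = & |X|^{\perp} & \mbox{if $X$ is primary.}
\end{array}
$$
The empty intersection is the set of all sequents.
\end{definition}

\begin{proposition}
\label{basic}
For all signed propositions $X$ and $X'$,
\begin{enumerate}
\item[(a)] $|\op{X}| = |X|^{\perp}$,
\item[(b)] if $X \equiv X'$ then $|X| = |X'|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts are by induction on the size of $X$.

(a) In view of the definition, it remains to show that
$|X| = |X|^{\perp\perp}$ for primary $X$. It is enough that $|X|$ have
the form $E^{\perp}$. For an atom, this is the definition. For a
conjunctive $X$, the induction hypothesis gives
$|X| = \bigcap_{Y} |\op{Y}|^{\perp} = (\bigcup_{Y} |\op{Y}|)^{\perp}$.

(b) We may assume that $X \ra^{1} X'$ and, by (a), that $X$ is primary.
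The clause for an atom depends only on its convertibility class. If $X$
is conjunctive, then $X'$ is on the same line of the table and
corresponding components are convertible, so they have the same proxies.
\qed
\end{proof}

We use (a) from now on without mention. It says that $S$ is a proxy of
$X$ if and only if $S, T$ has a cut free proof for every proxy $T$ of
$\op{X}$.

\section{Cut elimination in the full calculus}

We begin with the step that uses confluence.

\begin{proposition}
\label{self}
If the rewrite system is confluent, then $X \in |X|$ for every signed
proposition $X$.
\end{proposition}

\begin{proof}
By induction on the size of a primary $X$, we show that $X \in |X|$ and
$\op{X} \in |\op{X}|$.

Let $X = A^{l}$ with $A$ an atom. By confluence, $A^{l}, B^{r}$ is an
axiom whenever $B \equiv A$, so $A^{l} \in |A^{l}|$. If $T \in |A^{l}|$,
then $T, A^{r}$ has a cut free proof by definition, so
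$A^{r} \in |A^{r}|$.

Let $X$ be conjunctive. Take a component $Y$ and $T \in |\op{Y}|$. As
$Y \in |Y|$, the sequent $T, Y$ has a cut free proof. So has $T, X$, by
the rule for $X$, preceded for a binary connector by a weakening that
adds the other component. Thus $X \in |Y|$ for every component $Y$, that
is, $X \in |X|$.

Now take $T \in |X|$. For every component $Y$ we have $T \in |Y|$ and
$\op{Y} \in |\op{Y}|$, so $T, \op{Y}$ has a cut free proof. So has
$T, \op{X}$, by the rule for $\op{X}$; for a quantifier, use the
component given by a variable that is not free in $T, X$. Thus
$\op{X} \in |\op{X}|$.
\qed
\end{proof}

The second step holds for every rewrite system on terms.

\begin{proposition}
\label{replace}
Let $X_{1}, \ldots, X_{n}$ be a provable sequent and $\theta$ a
substitution. If $T_{i} \in |\theta X_{i}|$ for each $i$, then
$T_{1}, \ldots, T_{n}$ has a cut free proof.
\end{proposition}

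\begin{proof}
We argue by induction on the proof, for all substitutions and all
choices of proxies. Consider the last rule. Let $S'$ be the union of the
proxies chosen for its context $S$, and let $T$ be the proxy chosen for
$Z$, if the rule has a $Z$. By Proposition \ref{basic}(b), propositions
related by a side condition have, for each sign, the same proxies after
$\theta$ is applied.
\begin{itemize}
\item {\em Axiom.} The two remaining proxies belong to
$|\theta A^{l}|$ and to $|\theta B^{r}| = |\theta A^{l}|^{\perp}$. Their
union has a cut free proof, to which we add $S'$ by weakening.

\item {\em Cut.} By the induction hypothesis for the second premise,
$S', U$ has a cut free proof for every $U \in |\theta C^{l}|$. So $S'$
is itself a proxy of $\theta C^{r}$. With this proxy, the induction
hypothesis for the first premise gives a cut free proof of $S', S'$,
and we contract.

\item {\em Weakening.} The induction hypothesis gives a cut free proof
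of $S'$, to which we add $T$ by weakening.

\item {\em Contraction, or rule for $X$.} The premise consists of $S$
and one or two signed propositions $Y$, and $T \in |\theta Y|$ for each
of them. For contraction, this is because $Y \equiv Z$. For the rule for
$X$, it is because $T \in |\theta X|$ and $\theta Y$ is a component of
$\theta X$. The induction hypothesis gives a cut free proof of $S', T$
or of $S', T, T$, and in the latter case we contract.

\item {\em Rule for $\op{X}$.} Let $W$ be any component of $\theta X$.
Then $\theta S, \op{W}$ is a substitution instance of a premise. For a
connector, the substitution is $\theta$. For a quantifier, if $W$ is the
component given by the term $t$, the substitution sends $x$ to $t$ and
agrees with $\theta$ elsewhere; it sends $S$ to $\theta S$ because $x$
is not free in $S$. By the induction hypothesis, $S', U$ has a cut free
proof for every $U \in |\op{W}|$, that is, $S' \in |W|$. Hence
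$S' \in |\theta X|$. As $T \in |\theta X|^{\perp}$, the sequent $S', T$
has a cut free proof.
\qed
\end{itemize}
\end{proof}

Dowek's theorem follows by putting the two steps together.

\begin{proposition}[Main proposition]
If a rewrite system on terms is confluent, then the cut rule is
redundant in asymmetric deduction modulo this system. The converse holds
if some predicate symbol has positive arity.
\end{proposition}

\begin{proof}
Assume confluence and let $X_{1}, \ldots, X_{n}$ be provable. By
Proposition \ref{self}, we may apply Proposition \ref{replace} with the
identity substitution and $T_{i} = X_{i}$. This gives a cut free proof
of the same sequent.

Conversely, a cut free proof of a sequent of atoms lies in the atomic
fragment, since the reducts of an atom are atoms. So if the cut rule is
redundant in the full calculus, it is redundant in that fragment, and
Proposition \ref{atomic} gives confluence.
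\qed
\end{proof}

\begin{remark}
The condition on the language is implicit in \cite{Dowek}, where the
sequents $P(t) \vdash P(u)$ are used. It cannot be dropped: without it,
no term occurs in any proposition, and the calculus does not depend on
the rewrite system.
\end{remark}

\begin{remark}
The argument proves a little more. Proposition \ref{replace} uses the
side conditions of the given proof only through convertibility. The
proofs that we build use the axiom rule only on atoms, and the other
rules without any rewriting, so we may define $E^{\perp}$ with such
proofs only. Thus, for a confluent system on terms, a sequent provable
in {\em symmetric} deduction modulo \cite{DHK}, where the side
conditions ask only for convertibility, has a cut free asymmetric proof
in which all rewriting takes place in atomic axioms.
\end{remark}

\begin{remark}
We obtain the existence of cut free proofs. The termination of the step
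by step proof reduction studied in \cite{Dowek} for terminating systems
is a separate property, which we do not address. Nor does the argument
extend to rules rewriting atoms to compound propositions, for which
confluence is known not to imply cut elimination (see \cite{Dowek}). The
proof of Proposition \ref{basic}(b) fails for such rules, because
convertible propositions may then have different shapes.
\end{remark}

\section*{Conclusion}

For a rewrite system on terms, cut elimination splits into two
independent facts. The first does not involve confluence: a provable
sequent has a cut free proof once its propositions are replaced by
proxies. A cut is handled there by using its context as a proxy of the
cut proposition.

The second is that each proposition may serve as its own proxy. The
logical rules carry this property from atoms to all propositions, and
for atoms it is supplied by confluence.

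\begin{thebibliography}{99}

\bibitem{Avigad}
J. Avigad.
Algebraic proofs of cut elimination.
{\em Journal of Logic and Algebraic Programming}, 49:15--30, 2001.

\bibitem{BH}
R. Bonichon and O. Hermant.
A semantic completeness proof for TaMeD.
In {\em Logic for Programming, Artificial Intelligence, and Reasoning},
Springer, 2006.

\bibitem{BHH}
A. Brunel, O. Hermant, and C. Houtmann.
Orthogonality and Boolean algebras for deduction modulo.
In {\em Typed Lambda Calculi and Applications}, Springer, 2011.

\bibitem{Dowek}
G. Dowek.
Confluence as a cut elimination property.
In {\em Rewriting Techniques and Applications}, Springer, 2003.
Also arXiv:2305.13790.

\bibitem{DHK}
G. Dowek, Th. Hardin, and C. Kirchner.
Theorem proving modulo.
{\em Journal of Automated Reasoning}, 31, 2003.

\bibitem{DH}
G. Dowek and O. Hermant.
A simple proof that super-consistency implies cut elimination.
{\em Notre Dame Journal of Formal Logic}, 53(4):439--456, 2012.

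\bibitem{Girard}
J.-Y. Girard.
Linear logic.
{\em Theoretical Computer Science}, 50, 1987.

\bibitem{Hermant}
O. Hermant.
Completeness of cut-free sequent calculus modulo.
Manuscript. See also {\em M\'ethodes s\'emantiques en d\'eduction
modulo}, doctoral thesis, Universit\'e Paris 7, 2005.

\bibitem{HermantLL}
O. Hermant.
A linear logic modulo.
Manuscript.

\bibitem{Okada}
M. Okada.
A uniform semantic proof for cut-elimination and completeness of various
first and higher order logics.
{\em Theoretical Computer Science}, 281:471--498, 2002.

\bibitem{Smullyan}
R. M. Smullyan.
{\em First-Order Logic}.
Springer, 1968.

\bibitem{Tait}
W. W. Tait.
Intensional interpretations of functionals of finite type I.
{\em The Journal of Symbolic Logic}, 32:198--212, 1967.

\end{thebibliography}

\end{document}
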